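# From Discovery Order to Decision: A Square-Root Threshold for Passing the Modal Ceiling in LLM Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated sampling from a language model often discovers a correct answer that plurality voting then rejects. Varying the input representation across calls can weaken recurring wrong answers, which raises the question of when any gold-free use of such calls can close the gap. We answer this question for calibrated calls on conditionally independent representations, with a countable answer set, a known prior and unknown response laws. The answer depends on the *depth* $t$, the number of calls allowed on one representation, and on a *discovery horizon* $T$ defined by the coverage curve. Depth of order $\sqrt T$ is necessary and sufficient. Below it, even an adaptive policy with unlimited budget can be essentially no more accurate than one call, although the correct answer is discovered within a few calls. Above it, a vote based on the order of discovery finds the correct answer whether or not it is the mode. At constant error, the optimal budget is $\exp(\Theta(\log T+T/t))$. At depth $T$, the optimal budget for error $\delta$ is $\Theta(Th^{-1}\log(hT/\delta))$, where $h$ measures the evidence in one representation. We also show that the limiting error of plurality over fresh representations is at most $4/3$ times the single-call error, and that this constant is sharp.

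## 1 Introduction

Sampling a language model many times produces a correct answer far more often than voting selects one (Wang et al., 2023; Brown et al., 2024). Li and Li (2026) call this the discovery-to-decision gap. In their replay of public MATH samples, one model reaches 95.2% coverage at 1,024 calls while plurality accuracy stays at 60.4%. Further calls do not help, because plurality converges to the most probable answer. This limit is the *modal ceiling*.

Their remedy is to permute the input before each call. It gains 21.1 points on a word-sorting task and gives no detectable gain on a multiple-choice hold-out. Their test of an adaptive policy is inconclusive. It remains open whether a better selector or router could recover the answers that were discovered and lost.

For example, take three equally likely answers $a,b,c$ and two kinds of representation, occurring with probabilities $5/9$ and $4/9$. On them, the model samples from the exact posteriors $(0.4,0.6,0)$ and $(0.25,0,0.75)$. When $a$ is correct, the two kinds occur with probabilities $2/3$ and $1/3$, so a call on a fresh representation has law $(0.35,0.40,0.25)$. The correct answer is not the mode of either representation or of their mixture. Yet under repeated calls on one representation, $a$ appears before $b$ with probability $0.6$ and before $c$ with probability $0.75$. Discovery order holds information that pooled counts lose. This leads to our central question:

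> *How many calls, and how many of them on the same representation, are needed to turn a discovered correct answer into the decision?*

We answer it with a **budget–depth law** (Theorem 2.2). The law covers every gold-free selector and every adaptive way of dividing calls among representations. Its main feature is a threshold at the square root of the discovery horizon. Below the threshold, no budget suffices. Above it, the correct answer can be identified even though sampling stops far short of the horizon on every representation.

The paper makes three contributions:

- **A sharp limit for diversified plurality.** With a uniform prior, fresh representations make the correct answer the mode whenever all answers are equally easy. In general they can multiply the single-call error by any factor below $4/3$, and never by more than $4/3$.
- **Decisions from discovery order.** We give a gold-free rule that passes the modal ceiling at every depth $t\ge2\sqrt T$. Its budget does not depend on the size of the answer set. A variant needs only samples from the prior and converts coverage into accuracy.
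- **Matching lower bounds.** We prove impossibility below depth $c\sqrt T$, a lower bound of order $e^{cT/t}$ at every depth, and optimality of the rule's budget up to a constant factor at depth $T$.

## 2 A Calibrated Theory of Representation Diversity

### 2.1 Representations, Calls and Policies

Let $\mathcal U$ be a countable answer universe. The correct (gold) answer $y^\star$ has a positive prior $\pi$. A *representation* $S$ is the evidence that the model extracts from one presentation of the item. Given $y^\star=y$, fresh representations are iid with law $P_y$, which has density $f_y$ with respect to a common measure. Given $S$, calls on it are iid with the *calibrated* response law

$$
p_S(a)=\frac{\pi(a)f_a(S)}{\sum_b\pi(b)f_b(S)}.
$$

We call $(\mathcal U,\pi,(P_y))$ a *system* and write $\mathbb E_y$ for expectation given $y^\star=y$. Any finitely supported law $\Lambda$ of representations, with a probability vector $p_S$ attached to each, defines a system through

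$$
\pi(y)=\mathbb E_\Lambda\,p_S(y),\qquad P_y(S)=p_S(y)\Lambda(S)/\pi(y).\tag{1}
$$

A *policy* sends each call to a fresh representation or to one already opened, and finally outputs an answer. It may randomize and use all earlier responses. It knows $\mathcal U$ and $\pi$, but sees neither the value of $S$ nor the laws $P_y$. It has *budget* $B$ if it makes at most $B$ calls, and *depth* $t$ if no representation receives more than $t$ calls. Its *accuracy* is the probability that it outputs $y^\star$.

The Base policy of Li and Li (2026) corresponds to using one representation throughout. Their Permuted policy has depth one, and their Probe policy chooses adaptively between the two.

### 2.2 Separation and the Discovery Horizon

Let $D$ be the index of the first call that returns gold when all calls use one fresh representation.

**Definition 2.1 (Regularity).** Let $h\in(0,1]$ and let $T$ be a positive integer. An answer $y$ is *$h$-separated* if

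$$
1-\int\sqrt{f_yf_a}\ \ge\ h\qquad\text{for all }a\ne y.
$$

It is *$(h,T)$-regular* if, in addition, $T$ is a *discovery horizon*:

$$
\mathbb E_y\min\{D,T\}\le hT/4.\tag{2}
$$

A system has either property if all its answers do.

Condition (2) says that Base coverage, averaged over the budgets $0,\dots,T-1$, is at least $1-h/4$. It forces $hT\ge4$. Since $\mathbb E_yD=\mathbb E_y[1/p_S(y)]\le1/\pi(y)$,

$$
\text{every integer }T\ge\frac{4}{h\,\pi(y)}\text{ is a discovery horizon for }y.\tag{3}
$$

Neither condition asks gold to be more probable than its rivals.

### 2.3 The Budget–Depth Law

Fix $h$, $T$ and an error level $\delta$, all known to the policy. Let $B^\star(t)$ be the least budget with the following property: for every $(\mathcal U,\pi)$, some depth-$t$ policy with this budget has accuracy at least $1-\delta$ on all $(h,T)$-regular systems with that universe and prior.

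**Theorem 2.2 (Budget–depth law).** *There are universal constants $c,C>0$ such that the following holds whenever $h\le c$, $hT\ge32$ and $0<\delta\le1/4$.*

*(i) If $t\le c\sqrt T$, then $B^\star(t)=\infty$.*

*(ii) If $2\sqrt T\le t\le T$, then*

$$
c\,e^{cT/t}\ \le\ B^\star(t)\ \le\ C\,e^{CT/t}\,\frac{t}{h^2}\log\frac{hT}{\delta}.
$$

*(iii) If $t\ge T$, then*

$$
c\,\frac Th\log\frac{hT}{\delta}\ \le\ B^\star(t)\ \le\ C\,\frac Th\log\frac{hT}{\delta}.
$$

*The lower bounds in (ii) and (iii) hold at every depth.*

At $\delta=1/4$, this gives $\log B^\star(t)=\Theta(\log T+T/t)$ for all $t\ge2\sqrt T$. The budget therefore becomes finite at depth of order $\sqrt T$ and polynomial in $T$ at depth of order $T/\log T$. The lower bounds use uniform priors on $K\asymp hT$ answers. In those terms, the threshold is of order $\sqrt{K/h}$ and the optimal budget is of order $Kh^{-2}\log(K/\delta)$.

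**Scope.** Calibration and conditional independence are idealizations, and we do not test them experimentally. Evidence shared by all representations belongs in $\pi$. The lower bounds hold despite these favorable assumptions, and the upper bounds use only a per-item consequence of them (Remark 4.4). Policies that read token probabilities, restrict the answer options, or learn the laws $P_y$ from other items fall outside the model.

## 3 Error Competition Limits Plurality

A call on a fresh representation has law $\bar p_y=\mathbb E_y\,p_S$ when gold is $y$. Single-call correctness is $q=\sum_y\pi(y)\bar p_y(y)$ under both Base and Permuted. Let $A_\infty$ be the lower limit of Permuted plurality accuracy as $B\to\infty$.

**Proposition 3.1 (The ceiling of diversified plurality).** *Let $\mathcal U$ be finite and let the laws $P_y$ be distinct.*

*(i) If $\pi$ is uniform and $\bar p_y(y)$ is the same for all $y$, then $A_\infty=1$.*

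*(ii) Always $1-A_\infty\le\frac43(1-q)$.*

*(iii) There are systems with $q$ arbitrarily close to $1/4$ and $A_\infty$ arbitrarily close to $0$.*

Calibration makes the matrix $\pi(y)\bar p_y(a)$ positive semidefinite. As a result, the map sending each losing gold answer to a rival that matches or beats it has no cycles, which gives (i) and (ii) (proof: Appendix B). Part (i) offers one explanation for large permutation gains on symmetric tasks. Part (iii) shows that plurality can lose essentially all accuracy even with independent evidence and exact posteriors.

## 4 Discovery Order Passes the Modal Ceiling

### 4.1 Pairwise Comparisons

To compare two answers, name them $a,b$ so that $\pi(a)\le\pi(b)$, with ties resolved by a fixed order. *Keep* every response equal to $a$, keep each response equal to $b$ independently with probability $\pi(a)/\pi(b)$, and ignore all other responses.

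Suppose that one of the two answers is gold $y$ and the other is $z$. Given $S$, the first kept response is gold with probability $(1+x_0)/2$, where

$$
x_0=\frac{1-R}{1+R},\qquad R=\frac{p_S(z)/\pi(z)}{p_S(y)/\pi(y)}=\frac{f_z(S)}{f_y(S)}.
$$

**Lemma 4.1 (Gold tends to be discovered first).** *If $y$ is $h$-separated, then $\Delta:=\mathbb E_y\,x_0\ge h$ and $\mathbb E_y\,x_0^2\le2\Delta$.*

This is a standard property of triangular discrimination (Le Cam, 1986; Suresh, 2021). The difficulty is that a policy of bounded depth may see no kept response. It cannot simply discard such representations, because they may hold the evidence that favors gold.

### 4.2 Voting at Bounded Depth

*Discovery-order voting* has three stages.

1. **Discover.** Make $N_0=\lceil hT\log(2/\delta)\rceil$ calls on fresh representations. The answers seen are the candidates.
2. **Compare.** Open further representations and call each repeatedly. For each candidate pair $(a,b)$, each representation estimates the probability that its first kept response is $a$. With estimate $\widehat\theta$, it casts the ballot $X=2\widehat\theta-1$. All pairs reuse the same calls.
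3. **Decide.** Output the candidate that wins all its comparisons, or any candidate if there is none.

**Deep ballots.** Make $T-1$ calls. If $N$ responses are kept and $A$ of them equal $a$, put $\widehat\theta=A/(N+1)$. Answer $a$ wins the comparison if the ballots have positive sum, and $b$ wins otherwise.

**Shallow ballots.** For $t\ge2\sqrt T$, put $k=\lfloor t/2\rfloor$ and $d=\lceil\sqrt T\rceil$, so that $d-1\le k$. Let $\mathcal T_d$ be the Chebyshev polynomial, and define coefficients $c_j$ through the Fejér kernel

$$
F(s)=\frac{1-\mathcal T_d(1-2s)}{2d^2s}=1-\sum_{j=1}^{d-1}c_js^j.
$$

Make $2k$ calls. If the first $k$ contain a kept response, let $\widehat\theta$ indicate whether the earliest one is $a$. Otherwise, compute $N$ and $A$ from the last $k$ calls and put

$$
\widehat\theta=\frac AN\sum_{j=1}^{d-1}c_j\binom Nj\Big/\binom kj,\tag{4}
$$

with $\widehat\theta=0$ if $N=0$. Split the ballots into equal blocks. Answer $a$ wins if most blocks have positive sum, and $b$ wins otherwise.

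**Theorem 4.2 (Discovery-order voting).** *Let $0<\delta\le1/2$. With the numbers of ballots specified in Appendix C, the rule returns each $(h,T)$-regular answer $y$ with probability at least $1-\delta$ given $y^\star=y$. Its budget is at most*

$$
C\,\frac Th\log\frac{hT}\delta\quad\text{with deep ballots},\qquad C\,e^{41T/t}\,\frac t{h^2}\log\frac{hT}\delta\quad\text{with shallow ballots}.
$$

Both estimates are biased toward the answer with the larger prior. The bias can therefore hurt gold only when all gold responses are kept, and then (2) controls it. The square root arises because $F$ has degree below $\sqrt T$ and satisfies $0\le F(s)\le1/(Ts)$ (proof: Appendix C).

**Unknown prior.** Some access to the prior is needed, since even exact posteriors need not identify gold without it (Prelec et al., 2017; Arieli et al., 2020). Samples are enough. Suppose a *bare call* returns an independent draw from $\pi$, as a calibrated model would if given the question without any retrieved evidence. The coverage of $k$ bare calls is $\mathrm{Cov}(k)=1-\sum_y\pi(y)(1-\pi(y))^k$.

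**Corollary 4.3 (Coverage becomes accuracy).** *For every $h$, $k\ge1$ and $0<\varepsilon\le1/2$, there is a policy with access to bare calls that knows neither $\pi$ nor $(P_y)$ and has accuracy at least $\mathrm{Cov}(k)-2\varepsilon$ on every $h$-separated system. It makes at most $Ck\log(k/\varepsilon)/(\varepsilon h^2)$ calls in total.*

**Remark 4.4 (What the guarantee uses).** The proof of Theorem 4.2 needs only that representations are iid given the item, that (2) holds, and that $\mathbb E R\le1$ and $\mathbb E\sqrt R\le1-h$ for each rival, with $R$ defined through $p_S$ and $\pi$. It applies to any item with these properties, whether or not the model is Bayesian.

## 5 Shallow Sampling Cannot Decide

Below the threshold, a discovered answer can remain out of reach of every selector and router.

**Theorem 5.1 (No better than one call).** *Fix an integer $r\ge2$ and $0<\varepsilon\le1/2$. There is $\kappa=\kappa(r,\varepsilon)>0$ such that, whenever $h\le\kappa$ and $hT\ge16r$, the following holds on some finite universe with uniform prior. For every policy of depth $t$ and budget $B\ge1$, there is an $(h,T)$-regular system in which*

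*(i) one fresh call returns gold with probability at least $(1-\varepsilon)/r$, whichever answer is gold, and*

*(ii) the policy has accuracy at most*

$$
\frac1r+\varepsilon+2B\cdot2^{-\kappa T/t}\,\mathbf 1\{t^2>\kappa T\}.
$$

Take $r=2$ and small $\varepsilon$. Coverage then exceeds 99% after seven fresh calls, and deep sampling identifies gold with any desired confidence. At depth at most $\sqrt{\kappa T}$, no budget gives accuracy appreciably above one half.

The construction hides gold behind an unknown integer vector $\tau$. When gold is the $i$th answer of its group, the low-order moments of the response law depend on $(\tau,i)$ only through $\tau+e_i$. Shallow sampling sees only these moments, and they leave $i$ almost uniform (proof: Appendix D).

**How many calls are needed at unlimited depth?** Knowing the system does not improve the worst-case budget.

**Proposition 5.2.** *Let $h\le1/16$, $hT\ge8$ and $0<\delta\le1/4$. There is an $(h,T)$-regular system on which every policy with accuracy at least $1-\delta$ has $B\ge cTh^{-1}\log(hT/\delta)$, even if the policy knows the system.*

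*Proof of Theorem 2.2.* Theorem 4.2 gives the upper bounds, and Proposition 5.2 gives the lower bound in (iii). Apply Theorem 5.1 with $r=2$ and $\varepsilon=1/8$. Accuracy $3/4$ is then impossible if $t^2\le\kappa T$, and otherwise requires $B\ge2^{\kappa T/t}/16$. ∎

## 6 Conclusion

For calibrated calls on conditionally independent representations, the modal ceiling can be passed without a verifier, provided that representations are both varied and repeated. The necessary number of repetitions is the square root of the discovery horizon, up to a constant factor. Our budget bounds match up to a constant factor at depth $T$ and on the logarithmic scale at intermediate depths. The exact constant in the threshold remains open, as does the empirical question of which ways of diversifying LLM inputs satisfy Remark 4.4.

## A Related Work

**Repeated sampling and representation diversity.** Self-consistency estimates the mode of the response law (Wang et al., 2023), and permutation self-consistency varies the input across calls (Tang et al., 2024). Li and Li (2026) characterize which answers can still win a plurality vote and how recurring wrong answers affect it. Chen et al. (2025) obtain vanishing error by assuming a comparison oracle that beats chance. Ai et al. (2025) aggregate several models using accuracies or correlations estimated across questions. We use sampled answers for one item and bound all selectors and routers.

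**Jury theorems and belief aggregation.** Calibrated agents with conditionally independent signals form the standard model of this literature. The plurality jury theorem assumes that gold is the most probable vote (List and Goodin, 2001). Chierichetti and Kleinberg (2011) treat many alternatives and design voting strategies from known signal laws. Prelec et al. (2017) and Chen et al. (2021) handle unknown laws and priors by asking agents to predict other agents' reports. Here the signal laws are unknown and an agent can only be sampled. The resulting constraint, the number of samples per agent, is the subject of Theorem 2.2.

**Pairwise tests and polynomial methods.** Discovery order under iid sampling is a Plackett–Luce ranking (Plackett, 1975). The statistic $x_0$ is the test statistic of Suresh (2021). Chebyshev polynomials give the square-root threshold in approximate inclusion-exclusion (Linial and Nisan, 1990). Polynomial estimators and moment-matching lower bounds are used for support size (Wu and Yang, 2019) and for populations of parameters (Tian et al., 2017). We borrow these tools, including the extrapolation argument of Lemma D.1. The new step in the lower bound is to match moments while keeping every response law an exact posterior under one fixed prior, for all gold answers at once.

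## B Plurality: Proof and Extremal Example

*Proof of Proposition 3.1.* Let $M_{ya}=\mathbb E[p_S(y)p_S(a)]$ under the marginal law of $S$. Bayes' rule gives $M_{ya}=\pi(y)\bar p_y(a)$, so $q=\sum_yM_{yy}$. Let $\mathcal W$ be the set of answers $y$ that are the unique mode of $\bar p_y$. By the law of large numbers, $A_\infty\ge\pi(\mathcal W)$.

For $y\notin\mathcal W$, choose $y^+\ne y$ with $M_{yy^+}\ge M_{yy}$. Then

$$
M_{y^+y^+}-M_{yy}\ \ge\ M_{y^+y^+}-2M_{yy^+}+M_{yy}=\mathbb E\big(p_S(y^+)-p_S(y)\big)^2>0,
$$

because $P_y\ne P_{y^+}$. In case (i) the diagonal of $M$ is constant, so $\mathcal W=\mathcal U$.

In general, the edges $y\to y^+$ form a forest with root set $\mathcal W$, and

$$
q\le\mathbb E\Big[\sum_{y\in\mathcal W}p_S(y)^2+\sum_{y\notin\mathcal W}p_S(y)p_S(y^+)\Big].
$$

Fix $S$. Let $u=p_S(\mathcal W)$, and let $v\le1-u$ be the mass at odd distance from the roots. Each edge joins an odd level to an even level, so the bracket is at most $u^2+v(1-v)$. If $u\le1/2$, this is at most $u/2+1/4$. If $u>1/2$, it is at most $u^2+u(1-u)=u$. Both bounds are at most $1/4+3u/4$. Taking expectations gives $q\le1/4+3\pi(\mathcal W)/4$, which proves (ii).

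For (iii), let the answers be the nodes of a complete $b$-ary tree with levels $0,\dots,n$. Draw $S$ by choosing a uniform level and then a uniform node in it, and call this law $\Lambda$. Fix $\alpha\in(0,1/2)$. If $S$ is a leaf, $p_S$ is the point mass at $S$. Otherwise, $p_S$ gives $\alpha$ to $S$ and $(1-\alpha)/b$ to each child. Define the system by (1). The laws $P_y$ have distinct supports.

If $y$ is neither the root nor a leaf and has parent $z$, then

$$
M_{yy}=\Lambda(y)\big(\alpha^2+(1-\alpha)^2/b\big),\qquad M_{yz}=\Lambda(y)\,\alpha(1-\alpha).
$$

For large $b$, the parent strictly beats gold. The root and leaves have total prior mass $2/(n+1)$, so $A_\infty\le2/(n+1)$. Also $q\to\alpha^2$ as $b,n\to\infty$. Let $\alpha\uparrow1/2$. ∎

## C Discovery-Order Voting: Proofs

Throughout this appendix, gold is $y$ and expectations are conditional on it.

### C.1 Margins and Discovery

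*Proof of Lemma 4.1.* We have $\mathbb ER\le1$ and $\mathbb E\sqrt R\le1-h$. The factor $(1+\sqrt R)/(1+R)$ is at least one for $R\le1$ and at most one for $R\ge1$. Hence $x_0\ge1-\sqrt R$, which gives $\Delta\ge h$. Also $2x_0=(1-R)+(1+R)x_0^2\ge(1-R)+x_0^2$, which gives $\mathbb Ex_0^2\le2\Delta$. ∎

**The discovery stage.** The function

$$
\varphi(s)=\frac1T\sum_{n=0}^{T-1}(1-s)^n=\frac{1-(1-s)^T}{Ts}
$$

is convex and decreasing on $[0,1]$. Condition (2) and the inequality $1-e^{-u}\ge\frac58\min\{1,u\}$ give

$$
\mathbb E\,\varphi(p_S(y))\le\frac h4,\qquad\min\Big\{1,\frac1{Ts}\Big\}\le\frac85\,\varphi(s).\tag{5}
$$

By Jensen's inequality, $\min\{1,1/(T\bar p_y(y))\}\le2h/5<1$. Thus $\bar p_y(y)\ge1/(hT)$, and the discovery stage misses gold with probability at most $e^{-N_0/(hT)}\le\delta/2$.

The comparisons use independent calls, and at most $N_0$ of them involve gold. For Theorem 4.2, it therefore suffices that gold loses each fixed comparison with probability at most $\delta/(2N_0)$.

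**Approximate priors.** For use in Corollary 4.3, we let the comparison replace $\pi$ by weights $w$ satisfying $|\log(w/\pi)|\le h/16$ on both answers. Order the pair so that $w(a)\le w(b)$. Given $S$, a call is kept with probability $s$, and a kept call equals $a$ with probability $\theta$, where

$$
s=p_S(a)+p_S(b)\,w(a)/w(b),\qquad\theta=p_S(a)/s.
$$

Here $s>0$ almost surely, because gold is in the pair. Put $\sigma=1$ if $y=a$ and $\sigma=-1$ if $y=b$, and let $x=\sigma(2\theta-1)$.

We have $x_0=\tanh(-\frac12\log R)$, and $x$ is the same expression with $\log R$ shifted by at most $h/8$. Hence $|x-x_0|\le h/16\le\Delta/16$. Since $x,x_0\in[-1,1]$, Lemma 4.1 gives

$$
\mathbb Ex\ge\tfrac{15}{16}\Delta,\qquad\mathbb Ex^2\le\tfrac{17}8\Delta.\tag{6}
$$

Write $V=\sigma X$ for a ballot signed toward gold, and put $\mu=\mathbb EV$.

### C.2 Proof of Theorem 4.2 for Deep Ballots

Given $S$ and $N$, the count $A$ is $\mathrm{Bin}(N,\theta)$. Therefore

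$$
\mathbb E[\widehat\theta\mid S,N]=\theta-\frac\theta{N+1},\qquad
\mathbb E[(\widehat\theta-\theta)^2\mid S,N]=\frac{N\theta(1-\theta)+\theta^2}{(N+1)^2}\le\frac\theta{N+1}.
$$

Put $\beta=\mathbb E[\theta/(N+1)]$. Since $V=x+2\sigma(\widehat\theta-\theta)$, (6) gives

$$
\mu\ge\tfrac{15}{16}\Delta-2\sigma\beta,\qquad\mathbb EV^2\le\tfrac{17}4\Delta+8\beta.
$$

If $\sigma=-1$, then $\mu\ge15h/16$ and $\mathbb EV^2\le5\mu$.

If $\sigma=1$, then $s\ge p_S(y)$. Given $S$, the count $N$ is $\mathrm{Bin}(T-1,s)$, so $\mathbb E[1/(N+1)\mid S]=\varphi(s)$. By (5), $\beta\le h/4\le\Delta/4$. Hence $\mu\ge7\Delta/16$ and $\mathbb EV^2\le25\Delta/4\le15\mu$.

In both cases $|V|\le1$, $\mu\ge7h/16$ and $\mathbb EV^2\le15\mu$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb Ee^{-V/30}\le1-\frac\mu{30}+\frac{15\mu}{900}=1-\frac\mu{60}\le e^{-h/140}.
$$

With $n$ independent ballots, gold loses with probability at most $e^{-nh/140}$. Take $n=\lceil140h^{-1}\log(2N_0/\delta)\rceil$. The budget $N_0+n(T-1)$ has the stated order. ∎

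### C.3 Proof of Theorem 4.2 for Shallow Ballots

**Mean.** Substituting $s=\sin^2\psi$ gives $F(s)=\sin^2(d\psi)/(d^2\sin^2\psi)$. Hence $F(0)=1$ and $0\le F(s)\le\min\{1,1/(Ts)\}$ on $[0,1]$.

For $N\sim\mathrm{Bin}(k,s)$ and $j\le k$, the ratio $\binom Nj/\binom kj$ has mean $s^j$. Given $S$, expression (4) therefore has mean $\theta(1-F(s))$. It is used with probability $(1-s)^k$, independently of the last $k$ calls. Thus

$$
\mathbb E[\widehat\theta\mid S]=\theta-\theta(1-s)^kF(s).
$$

If $\sigma=-1$, the bias favors gold and $\mu\ge15h/16$. If $\sigma=1$, then $s\ge p_S(y)$, so $\mathbb EF(s)\le2h/5$ by (5). In both cases

$$
\mu\ge\tfrac{15}{16}h-\tfrac45h\ge h/8.
$$

**Variance.** The expansion

$$
\mathcal T_d(1-2s)=\sum_{j=0}^d\frac{(-4s)^j}{(2j)!}\prod_{i=0}^{j-1}(d^2-i^2)
$$

gives $|c_j|\le(2d)^{2j}/(2j)!$. Since $\binom Nj/\binom kj\le(N/k)^j$, expression (4) is at most $\exp(2d\sqrt{N/k})$ in absolute value. By the arithmetic–geometric mean inequality,

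$$
4d\sqrt{N/k}\le N\log2+6d^2/k,
$$

so its square is at most $2^Ne^{6d^2/k}$. As $\mathbb E[2^N\mid S]=(1+s)^k$,

$$
\mathbb E[\widehat\theta^{\,2}\mid S]\le1+(1-s)^k(1+s)^ke^{6d^2/k}\le2e^{41T/t}.
$$

The last step uses $d^2\le9T/4$ and $k\ge t/3$, which hold because $T\ge4$. Hence $\operatorname{Var}V\le8e^{41T/t}$.

**Aggregation.** Use blocks of $n_1=\lceil2048h^{-2}e^{41T/t}\rceil$ ballots. By Chebyshev's inequality, a block fails to favor gold with probability at most $1/4$. Let the number of blocks $n_2$ be the least odd integer that is at least $8\log(2N_0/\delta)$. By Hoeffding's inequality, gold loses with probability at most $e^{-n_2/8}\le\delta/(2N_0)$. The budget is at most $N_0+tn_1n_2$, which has the stated order because $T\le te^{T/t}$. ∎

### C.4 Unknown Prior

*Proof of Corollary 4.3.* Put $\eta=\varepsilon/k$ and suppose $\pi(y)\ge\eta$. Form the candidate set from $N_0=\lceil\eta^{-1}\log(3/\varepsilon)\rceil$ bare calls. It misses gold with probability at most $\varepsilon/3$.

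Let $w$ be the empirical frequencies in $\lceil C\eta^{-1}h^{-2}\log(6N_0/\varepsilon)\rceil$ further bare calls, and discard candidates with $w<\eta/2$. By multiplicative Chernoff bounds, the following hold together with probability at least $1-\varepsilon/3$:

- Every candidate with $\pi<\eta/4$ is discarded.
- Every other candidate satisfies $|\log(w/\pi)|\le h/16$.

On this event gold is not discarded. By (3), $T=\lceil4/(h\eta)\rceil$ is a discovery horizon for $y$. By Appendix C.2, $\lceil140h^{-1}\log(3N_0/\varepsilon)\rceil$ deep ballots with weights $w$ select gold except with probability $\varepsilon/3$. The total number of calls has the stated order.

The accuracy is thus at least $\pi\{y:\pi(y)\ge\eta\}-\varepsilon$. Answers with $\pi(y)<\eta$ contribute at most $k\eta=\varepsilon$ to $\mathrm{Cov}(k)$, which completes the proof. ∎

## D Lower Bounds: Constructions and Proofs

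### D.1 Laws with Proportional Moments

**Lemma D.1.** *Let $\ell\ge1$ be an integer, $u_1>0$ and $u_0=u_1/(4\ell^2)$. There are probability measures $\alpha_\lambda$, $\lambda\in[1,2]$, on a finite subset of $[u_0,u_1]$, and numbers $m_1,\dots,m_\ell$, such that*

$$
\int u^k\,d\alpha_\lambda=\lambda\,m_k\qquad(1\le k\le\ell).
$$

*Proof.* The polynomial $Q(u)=\mathcal T_\ell\big((u_1+u_0-2u)/(u_1-u_0)\big)$ equals $(-1)^i$ at points $u_0=z_0<\dots<z_\ell=u_1$. By Lagrange interpolation, a signed measure $\nu$ on these points satisfies $\int P\,d\nu=P(0)$ for all polynomials $P$ of degree at most $\ell$. Its weight at $z_i$ is $\prod_{j\ne i}z_j/(z_j-z_i)$, which has sign $(-1)^i$. Hence

$$
\|\nu\|_1=Q(0)=\cosh\Big(2\ell\operatorname{artanh}\frac1{2\ell}\Big)\le\cosh(\log3)=\frac53.
$$

Since $\nu$ has total mass one, its negative part $\nu_-$ has mass at most $1/3$. Add the same atom at $u_1$ to $\nu_-$ and to the positive part $\nu_+$, so that their masses become $1$ and $2$. Call the results $\alpha_2$ and $2\alpha_1$. Their moments of orders $1,\dots,\ell$ agree. Take $m_k=\int u^kd\alpha_1$ and $\alpha_\lambda=(2-\lambda)\alpha_1+(\lambda-1)\alpha_2$. ∎

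### D.2 Proof of Theorem 5.1

**Parameters.** Put

$$
L=\lceil1/\varepsilon\rceil,\qquad\rho=2^{1/L},\qquad\chi=\frac{(\sqrt\rho-1)^2}{r-1+\rho},\qquad\kappa=\chi\min\Big\{\frac\varepsilon2,\frac1{768r}\Big\}.
$$

The universe is $\mathbb Z_m\times[r]$, consisting of $m=\lfloor hT/(4r)\rfloor$ groups of $r$ answers. Write $K=mr$. Since $hT\ge16r$, we have $m-1\ge hT/(8r)$.

Let $\ell=\min\{t,\lfloor\kappa T/t\rfloor\}$. If $\ell=0$, the bound in (ii) exceeds one, and a system whose representations reveal gold proves the theorem. So assume $\ell\ge1$. Apply Lemma D.1 with $u_1=\ell/(12t)$, which gives $u_0=1/(48\ell t)$.

Define $\omega=1-h/\chi\ge15/16$, and define $\bar u$ by $(1-\bar u)^{m-1}=\omega$. Then

$$
\bar u\le\frac{-\log\omega}{m-1}\le\frac{2h}{\chi(m-1)}\le\frac{16r}{\chi T}\le\frac1{48\kappa T}\le u_0.\tag{7}
$$

**One group.** Put $\gamma_j(i)=\rho^{\mathbf 1\{i=j\}}/(r-1+\rho)$ for $i,j\in[r]$. This matrix is doubly stochastic. For an *offset* $\tau\in\{0,\dots,L\}^r$, define a random pair $(W,J)$ by

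$$
\Pr(W=u,\,J=j)=\frac{\bar u}{ru}\,\alpha_{\rho^{\tau_j}}(\{u\})\qquad(u\ge u_0,\ j\in[r]).
$$

By (7), these probabilities sum to at most one. Put the remaining mass on $(W,J)=(0,1)$. For every offset and every $i$,

$$
\mathbb E[W\gamma_J(i)]=\bar u/r,\qquad\mathbb EW=\bar u.\tag{8}
$$

**The system.** Give each group $g$ an offset $\tau^g$. Under $\Lambda$, a representation consists of a uniform *home group* $H\in\mathbb Z_m$ and, for each $g\ne H$, an independent pair $(W_g,J_g)$ with offset $\tau^g$.

Build $p_S$ by visiting the groups $H+1,\dots,H+m-1$ in order. Group $g$ takes the fraction $W_g$ of the mass not yet assigned and divides it among its answers according to $\gamma_{J_g}$. The home group divides the remainder equally. By (8), each answer has mean mass

$$
\frac1{mr}\Big(\sum_{n=0}^{m-2}(1-\bar u)^n\bar u+(1-\bar u)^{m-1}\Big)=\frac1K.
$$

Thus (1) defines a system with uniform prior for every choice of offsets.

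Fix gold $y=(g,i)$. Let $S'$ denote the representation without the pair $(W_g,J_g)$, so that $S'=S$ when $H=g$. If $H=g$, then $p_S(y)$ does not depend on $i$. If $H\ne g$, then $p_S(y)$ equals $W_g\gamma_{J_g}(i)$ times a function of $S'$ that does not depend on $i$. Since $P_y(S)=Kp_S(y)\Lambda(S)$, equation (8) gives two facts:

- **(a)** The law of $S'$ under $P_y$ depends on neither $i$ nor $\tau^g$, and $P_y(H=g)=\omega$.
- **(b)** Given $S'$ with $H\ne g$, the pair $(W_g,J_g)$ equals $(u,j)$ with probability $\gamma_j(i)\,\alpha_{\rho^{\tau^g_j}}(\{u\})$.

**Regularity.** For distinct answers $(g,i)$ and $(g,i')$ in one group, (a) and (b) give separation

$$
(1-\omega)\Big(1-\sum_j\sqrt{\gamma_j(i)\gamma_j(i')}\Big)=(1-\omega)\chi=h.
$$

For an answer $a$ outside group $g$, both $P_y(H\ne g)$ and $P_a(H=g)$ are at most $1-\omega$. Cauchy–Schwarz on these two events gives $\int\sqrt{f_yf_a}\le2\sqrt{1-\omega}\le1/2\le1-h$. Finally, $K\le hT/4$, so $T$ is a discovery horizon by (3).

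**Single-call correctness.** Restricting to $H=g$ and applying Jensen's inequality,

$$
\bar p_y(y)=K\,\mathbb E_\Lambda[p_S(y)^2]\ge\frac Km\Big(\frac\omega r\Big)^2=\frac{\omega^2}r\ge\frac{1-\varepsilon}r.
$$

This proves (i) for every choice of offsets.

**What $t$ calls reveal.** Fix $g$ and the offsets of the other groups, and write $\tau=\tau^g$. Condition on $S'$ with $H\ne g$. By (b), for $1\le k\le\ell$ and every $j$,

$$
\mathbb E_y\big[W_g^k\,\mathbf 1\{J_g=j\}\mid S'\big]=\frac{m_k\,\rho^{\tau_j+\mathbf 1\{i=j\}}}{r-1+\rho}.\tag{9}
$$

This depends on $(\tau,i)$ only through $v=\tau+e_i$, where $e_i$ is the $i$th unit vector.

Given $S'$, the response law is affine in $W_g$:

$$
p_S=p^0+W_g\,(p^{J_g}-p^0).
$$

Here $p^0$ is the probability vector obtained by setting $W_g=0$, and $p^j$ is the one obtained by setting $(W_g,J_g)=(1,j)$. The law of $t$ calls therefore expands as

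$$
p_S^{\otimes t}=(p^0)^{\otimes t}+\sum_{k=1}^tW_g^k\,\Gamma_{k,J_g},\qquad\|\Gamma_{k,j}\|_1\le\binom tk2^k,
$$

where the signed measures $\Gamma_{k,j}$ are determined by $S'$.

Take two pairs $(\tau,i)$ and $(\tau',i')$ with the same $v$. By (9), their conditional expectations agree in all terms with $k\le\ell$. Since $\binom tk\le(3t/k)^k$, their laws of $t$ calls are within total variation distance

$$
\sum_{k=\ell+1}^t\binom tk(2u_1)^k\le\sum_{k=\ell+1}^t\Big(\frac\ell{2k}\Big)^k\le\zeta,\qquad\zeta:=2^{-\ell}\,\mathbf 1\{\ell<t\}.
$$

When $H=g$, the conditional laws are equal. By (a), the bound also holds after averaging over $S'$.

Any policy of depth $t$ and budget $B$ can be run on a table of $B$ independent representations with $t$ responses each. Its output laws under the two pairs are therefore within $B\zeta$ in total variation.

**Averaging over offsets.** Draw the offsets independently and uniformly, and condition on the gold group and the other offsets. The pair $(\tau,i)$ is then uniform on $r(L+1)^r$ values.

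For each value of $v$, fix the output law of one pair with that value. Pairs sharing $v$ have distinct gold answers, and their probabilities under this one law sum to at most one. Each $v$ either lies in $\{0,\dots,L\}^r$ or has exactly one coordinate equal to $L+1$. The average accuracy is thus at most

$$
\frac{(L+1)^r+r(L+1)^{r-1}}{r(L+1)^r}+B\zeta\le\frac1r+\varepsilon+B\zeta.
$$

Some choice of offsets has accuracy at most this average. If $t^2\le\kappa T$, then $\ell=t$ and $\zeta=0$. Otherwise $\zeta\le2^{1-\kappa T/t}$. This proves (ii). ∎

### D.3 Proof of Proposition 5.2

Let $m=\lfloor hT/8\rfloor$, $K=2m$ and $\xi=2\sqrt h\le1/2$, so that $hT/8\le K\le hT/4$. The answers are pairs $(i,\sigma)\in[m]\times\{\pm1\}$ with uniform prior. Representations lie in $\{\pm1\}^m$, with densities $f_{(i,\sigma)}(S)=1+\sigma\xi S_i$ relative to the uniform law. Hence

$$
p_S(i,\sigma)=(1+\sigma\xi S_i)/K.
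$$

For distinct answers, $\int\sqrt{f_yf_a}$ equals $\sqrt{1-\xi^2}$ or $(1+\sqrt{1-\xi^2})/2$. Both are at most $1-\xi^2/4=1-h$. By (3), the system is $(h,T)$-regular.

Consider a reference experiment in which representations are uniform and calls still follow $p_S$. Fix gold $y=(i,\sigma)$ and the policy's random seed. The likelihood of each response involves one coordinate of one representation. In both experiments, all coordinates therefore remain independent given the transcript.

For the representation about to be called, let $u$ be the conditional mean of $S_i$ in the reference experiment. Under gold $y$, this mean is $(u+\sigma\xi)/(1+\sigma\xi u)$, which differs from $u$ by at most $2\xi$. The other coordinates have the same conditional laws in both experiments.

The two laws of the next response thus differ only at $(i,\pm1)$, by at most $2\xi^2/K$, and all their entries are at least $1/(2K)$. Their Kullback–Leibler divergence in either direction is at most the corresponding $\chi^2$ divergence, which is at most $16\xi^4/K=256h^2/K$. By the chain rule, the two divergences between the transcript laws sum to at most $512Bh^2/K$.

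Now draw $y$ uniformly. The output equals $y$ with some probability $\alpha\ge1-\delta$ in the true experiment, and with probability $1/K$ in the reference experiment. Data processing gives

$$
\frac{512Bh^2}K\ge\Big(\alpha-\frac1K\Big)\log\frac{\alpha(K-1)}{1-\alpha}\ge\frac14\log\frac{3K}{8\delta}.
$$

Since $K\ge hT/8$ and $K/\delta\ge8$, it follows that $B\ge cTh^{-1}\log(hT/\delta)$ for a universal $c>0$. ∎
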